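# Non-asymptotic Bayesian information criteria for β-models of network data: the effective sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eli and Schweinberger asked which sample size belongs in the Bayesian Information Criterion for β-models with $N$ nodes ($N-1$, $\binom N2$, or something in between) and how it should change for sparse graphs. We answer these questions by bounding marginal likelihoods at fixed $N$. We first bound the error of the Laplace approximation, with numerical constants, for every finite exponential family with independent components and a Gaussian prior, in any dimension and for any data. We then identify the sample size of each parameter of a β-model under i.i.d. Gaussian priors, up to a prior term and a bounded error per parameter. Without constraints it is the fitted variance of the degree, for every graph. Under equality constraints it is the total degree of the nodes sharing the parameter, provided the mean degree is at least one and the squared maximum degree is at most a sixth of the number of edges. If instead one penalty must serve all graphs and $\|\beta\|_\infty\le L$ with $L\ge1$, the smallest penalty supported by any prior is $N\log(N\min\{L,N\})+O(N)$. Thus $N-1$, $\binom N2$, and every order in between all occur.

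*Keywords:* β-model, Bayesian Information Criterion, effective sample size, Laplace approximation, minimum description length

## 1. Introduction

Models of network data often have as many parameters as nodes. The simplest example is the β-model (Chatterjee et al., 2011), in which edges among $N$ nodes are independent with probabilities $p_{i,j}=\mathrm{logit}^{-1}(\beta_i+\beta_j)$. Submodels are obtained by letting groups of nodes share a propensity $\beta_i$. They are commonly compared by the Bayesian Information Criterion or BIC (Schwarz, 1978), with a penalty of $\log\binom N2$ per parameter or a multiple of it (Chen et al., 2021, Shang et al., 2026).

Eli and Schweinberger (2024) pointed out that this penalty lacks justification. They left open whether the sample size should be $N-1$, $\binom N2$, or an intermediate function of $N$, and by how much the penalty should be reduced for sparse graphs. Their own criterion avoids penalties and has a guarantee for two known parameter vectors. That guarantee does not carry over to estimated ones. At exact maximum likelihood estimates of two nested linear models, the likelihood equations reduce their statistic to half the sum of the two Kullback–Leibler divergences between the fits, so it never favors the smaller model. The purpose of the BIC is to approximate $-2\log m$, where $m$ is the marginal likelihood, and we treat their questions as questions about $m$.

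Parameter-specific sample sizes have been advocated in general (Berger et al., 2014). For networks, Handcock et al. (2007) used the number of edges, and Krivitsky and Kolaczyk (2015) derived effective sample sizes for models of fixed dimension. Poisson multigraph models with conjugate priors have marginal likelihoods in closed form (Peixoto, 2017, Papamichalis and Ruane, 2026), but these formulas do not apply to the β-model.

The difficulty with Laplace's method for binary arrays was noted by Shun and McCullagh (1995). Error bounds under regularity conditions are due to Barber et al. (2016), Bhattacharya and Pati (2020), Kasprzak et al. (2022), Spokoiny (2022), and Katsevich (2024). The most far-reaching expansions we know of (Katsevich and Katsevich, 2026) have unspecified constants and require $p/\lambda\to0$, where $p$ is the dimension and $\lambda$ measures the information in each direction. In the unconstrained β-model, $p=N$ and $\lambda$ is at most of the order of a degree, so this fails even for dense graphs.

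We prove a bound on the error of Laplace's method that needs no relation between dimension and information, and that allows edges to be dependent within independent components (Theorem 1). From it we obtain the penalty for the unconstrained β-model on every graph (Theorem 2), and for constrained β-models on graphs with mean degree at least one and no very large degrees (Theorem 3). If in addition the degrees are bounded and a Gaussian prior is suitably centered, a simple criterion has bounded total error (Theorem 4). Finally, we determine to within $O(N)$ the smallest penalty that does not depend on the graph (Theorem 5). All results are deterministic, so none assumes that a model is correct.

## 2. Main results

Suppose that a network $Y$ consists of finitely many independent components $Y_c$, each taking finitely many values, with
$$\mathrm{pr}_\theta(Y=y)=\prod_c h_c(y_c)\exp\{\langle\theta,s_c(y_c)\rangle-\psi_c(\theta)\},\qquad\theta\in\mathbb R^p,$$
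where $h_c>0$. A component may be an edge variable, a pair of directed edge variables (Holland and Leinhardt, 1981), or a subgraph with dependent edges (Schweinberger and Handcock, 2015).

Fix the observed network. Let $\ell$ be its loglikelihood, $\hat\ell=\sup\ell$, and $m=\int e^{\ell(\theta)}\pi(\theta)\,d\theta$. The prior $\pi$ is either Gaussian with precision matrix $P$, or flat with $\pi\equiv1$ and $P=0$. In the flat case we assume that $\ell$ has a unique maximizer. Let $\tilde\theta$ be the posterior mode and $H=P-\nabla^2\ell(\tilde\theta)$. The Laplace approximation of $m$ is
$$\hat m=e^{\ell(\tilde\theta)}\,\pi(\tilde\theta)\,(2\pi)^{p/2}(\det H)^{-1/2}.$$
Let $Y',Y''$ be independent draws from $\mathrm{pr}_{\tilde\theta}$, and define
$$R_c=\big\|H^{-1/2}\{s_c(Y_c')-s_c(Y_c'')\}\big\|^2,\qquad Q=\frac12\sum_cE\,R_c^2 .$$
Let $r$ be the largest value that any $R_c$ can take.

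**Theorem 1.** *In this setting, $Q\le p\,r$ and*
$$-\frac18\,e^{r/2}\,Q\ \le\ \log m-\log\hat m\ \le\ Q. \tag{1}$$
*If every component takes two values, the upper bound improves to $Q/12$, and the constant $1/12$ is best possible.*

The quantity $Q$ is a fourth-moment Lyapunov ratio, so (1) resembles a Berry–Esseen bound. It is informative when no component is too influential. The error per parameter is bounded if $r$ is bounded and vanishes as $r\to0$, however large $p$ is.

We turn to β-models with $N\ge2$ nodes and observed degrees $d_1,\dots,d_N$. A *block model* partitions the nodes into $p$ blocks of sizes $N_1,\dots,N_p$ and sets $\beta_i=\theta_k$ for all nodes $i$ in block $k$. The unconstrained model has $p=N$. Under i.i.d. $\mathcal N(\mu,\sigma^2)$ priors, $H^{-1}\preceq\sigma^2I$ and hence $r\le4\sigma^2$. The Laplace approximation therefore has bounded error per parameter for every block model and every graph, even when maximum likelihood estimates do not exist.

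To read off sample sizes, write $v_{i,j}=p_{i,j}(1-p_{i,j})$, and let $n_i(\beta)=\sum_{j\ne i}v_{i,j}$ be the variance of the degree of node $i$.

**Theorem 2.** *Consider the unconstrained β-model with i.i.d. $\mathcal N(\mu,\sigma^2)$ priors. Let $\tilde\beta$ be the posterior mode and $n_i=n_i(\tilde\beta)$. There is a constant $C$, depending only on $\sigma$, such that for every $N$, every $\mu$, and every graph,*
$$\left|-2\log m-\left\{-2\ell(\tilde\beta)+\sum_{i=1}^N\frac{(\tilde\beta_i-\mu)^2}{\sigma^2}+\sum_{i=1}^N\log(1+\sigma^2n_i)\right\}\right|\le C\sum_{i=1}^N\frac{\log(2+n_i)}{1+n_i}. \tag{2}$$

Thus the sample size of $\beta_i$ is $n_i$. If all $n_i$ are of order $N$, the last sum in braces is $N\log(N-1)+O(N)$, which is half the usual penalty to first order, and the error in (2) is $O(\log N)$. The error is $o(N)$ whenever all but $o(N)$ of the $n_i$ tend to infinity, however slowly.

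The next result covers all block models and a wider class of priors, and its penalty involves only observed degrees. Let $T=\sum_id_i$ and $\Delta=\max_id_i$, and let $D_k$ be the sum of the degrees in block $k$. Define
$$D_k^+=\max\{D_k,1\},\qquad z_k=\log\frac{D_k^+}{N_k\sqrt T}-\mu,\qquad\mu_0=\frac12\log\frac T{N^2}.$$

**Theorem 3.** *Consider any block model and any graph with $T\ge\max\{N,12\Delta^2\}$. Under the prior, let $\theta_1-\mu,\dots,\theta_p-\mu$ be i.i.d. with a density $f$ satisfying $A^{-1}e^{-At^2}\le f(t)\le A$ for all $t$. There is a constant $C$, depending only on $A$, such that*
$$-Cp\ \le\ -2\log m-\left\{-2\hat\ell+\sum_{k=1}^p\log D_k^+\right\}\ \le\ C\left(p+\sum_{k=1}^pz_k^2\right). \tag{3}$$

The term $\sum_kz_k^2$ accounts for the prior density, which the BIC ignores. If $\mu=\mu_0$ and $D_k>0$, then $z_k$ is the log ratio of the mean degree in block $k$ to the overall mean degree. When the $z_k^2$ have bounded average, (3) has the accuracy of Schwarz's theorem, namely a bounded error per parameter.

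In other words, the sample size of a parameter is the number of edge ends that it governs. In a dense graph this is of order $N$ for a single node and of order $N^2$ for a block containing a positive fraction of the nodes. In a sparse graph it shrinks in proportion to the degrees.

If the degrees are bounded and the blocks are small, the error in (3) is of the same order as the penalty. This case calls for a more accurate criterion. Let $\phi$ be the $\mathcal N(\mu,\sigma^2)$ density, and define
$$\Psi=\min_{s>0}\left\{\frac{s^2}2+\sum_{k=1}^p\log\int\exp\big(D_kt-sN_ke^t\big)\,\phi(t)\,dt\right\}. \tag{4}$$
Computing $\Psi$ requires one-dimensional integrals and a one-dimensional convex minimization.

**Theorem 4.** *Consider any block model with i.i.d. $\mathcal N(\mu,\sigma^2)$ priors. For every graph, $\log m\ge\Psi-1/2$. Moreover, for each $A>0$ there are constants $\epsilon,C>0$, depending only on $A$ and $\sigma$, such that $T\ge N$, $\Delta^2\le\epsilon T$, and $|\mu-\mu_0|\le A$ imply*
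$$\log m\le\Psi+C\left(\frac1T\sum_{i=1}^Nd_i^2\right)^2 .$$

Under these conditions and with bounded degrees, (4) gives the Bayes factor between any two block models to within a bounded factor, even if they have of order $N$ parameters.

The penalties above depend on the graph and on the prior. We now ask for the best penalty that depends on neither. For the unconstrained β-model and $1\le L\le\infty$, let $\hat\ell_L(y)=\sup_{\|\beta\|_\infty\le L}\log\mathrm{pr}_\beta(Y=y)$, and define
$$\mathrm{pen}(L)=\inf_\pi\,\max_y\,2\{\hat\ell_L(y)-\log m_\pi(y)\},$$
where $m_\pi$ is the marginal likelihood under an arbitrary proper prior $\pi$ on $\mathbb R^N$. This is the smallest constant penalty for which the penalized likelihood bounds $-2\log m_\pi$ from above, for some prior and all graphs. Define $\mathrm{pen}_d$ in the same way, with $L=\infty$ and the maximum restricted to graphs with at most $dN$ edges.

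**Theorem 5.** *There is a numerical constant $C$ such that, for all $N\ge2$, all $1\le L\le\infty$, and all integers $1\le d\le N/2$,*
$$\big|\mathrm{pen}(L)-N\log(N\min\{L,N\})\big|\le CN,\qquad\big|\mathrm{pen}_d-N\log d^2\big|\le CN. \tag{5}$$

The sample size is therefore of order $N-1$ for bounded propensities, of order $\binom N2$ for unrestricted ones, and of order $NL$ in between. For sparse graphs, the worst case is the square of the mean degree. Intuitively, propensities spread over a range $L$ have standard errors of order $\sqrt{L/N}$, so each has about $\sqrt{NL}$ distinguishable values. A similar loss of information occurs in paired comparisons (Chen et al., 2022).

The proof shows that the first estimate in (5) also holds for $2\log\sum_ye^{\hat\ell_L(y)}$, the minimum description length penalty (Shtarkov, 1987, Rissanen, 1996). Giuffrida et al. (2023) evaluated that penalty for binary matrices with one parameter per row, where the likelihood factorizes.

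## 3. Examples

### 3.1. Both classical penalties can reverse the Bayes factor

Consider a graph in which half of the nodes have degree $d$ and half have degree $2d$, where $1\le d\le N/32$. We compare the one-block model, indexed by 0, with the unconstrained model, indexed by 1, under i.i.d. $\mathcal N(\mu_0,1)$ priors. Let $\bar p=T/\{N(N-1)\}$, and let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli distributions. Maximum likelihood estimates exist by the proof of Theorem 3, and the likelihood equations give
$$\hat\ell_1-\hat\ell_0=\sum_{i<j}\mathrm{kl}(\hat p_{i,j},\bar p).$$
This is of exact order $Nd$. The upper bound holds because $\hat p_{i,j}\le16\bar p$ by Lemma 8 below. The lower bound holds because, by convexity, the sum is at least $\frac{N-1}2\sum_i\mathrm{kl}\{d_i/(N-1),\bar p\}$. Theorem 3 gives
$$2\log(m_1/m_0)=2(\hat\ell_1-\hat\ell_0)-N\log d+O(N).$$
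Hence there are constants $d_0,c>0$ such that, for $d_0\le d\le c\log N$, the Bayes factor in favor of the unconstrained model is at least $e^{cNd}$. In the same range, the BIC selects the one-block model with either sample size $N-1$ or $\binom N2$.

### 3.2. Enron email network

Eli and Schweinberger (2024) report 36,692 nodes and 181,831 edges for this network. These two numbers suffice for a rigorous bound. Take the unconstrained model with $\sigma=1$, and choose $\mu$ by maximizing $\ell(\beta)-\sum_i(\beta_i-\mu)^2/2$ jointly in $\beta$ and $\mu$. The fitted degrees then sum to $T$, so Hadamard's inequality gives $\log\det H\le N\log(1+T/N)$. Since $r\le2$, Theorem 1 yields
$$-2\log m-\Big\{-2\ell(\tilde\beta)+\sum_i(\tilde\beta_i-\mu)^2\Big\}\le N\log(1+T/N)+\frac{eN}2<138{,}000 .$$
The BIC penalties with sample sizes $N-1$ and $\binom N2$ are about 386,000 and 746,000.

## 4. Appendix

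Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^p$. The constant $C$ may change from line to line and depends only on the quantities named in the theorem being proved. We use three published inequalities.

**(I) Functional Santaló inequality** (Artstein-Avidan et al., 2004). Let $F:\mathbb R^p\to\mathbb R$ be convex with $\int e^{-F}<\infty$, and let $F^*(w)=\sup_x\{\langle x,w\rangle-F(x)\}$. There is $x_0\in\mathbb R^p$ such that
$$\int e^{-F(x)}dx\int e^{\langle x_0,w\rangle-F^*(w)}dw\le(2\pi)^p.$$

**(II) Geometric Brascamp–Lieb inequality** (Ball, 1989). Let unit vectors $\omega_j$ and weights $\lambda_j>0$ satisfy $\sum_j\lambda_j\omega_j\omega_j^\top=I$. For integrable $f_j\ge0$,
$$\int\prod_jf_j(\langle\omega_j,x\rangle)^{\lambda_j}dx\le\prod_j\Big(\int f_j\Big)^{\lambda_j}.$$

**(III) Variance inequality** (Brascamp and Lieb, 1976). Under a density $e^{-U}$ with $U$ smooth and $\nabla^2U\succ0$, every smooth square-integrable $f$ satisfies $\mathrm{var}\,f\le E\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle$.

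We also need three lemmas. The first is due to Ball (1989) and Barthe (1998).

**Lemma 6.** *If $\sum_jw_jw_j^\top=I$ and $t_j>0$, then $\log\det\sum_jt_jw_jw_j^\top\ge\sum_j\|w_j\|^2\log t_j$.*

*Proof.* Let $e_1,\dots,e_p$ be orthonormal eigenvectors of $\sum_jt_jw_jw_j^\top$. The $i$th eigenvalue is $\sum_j\langle w_j,e_i\rangle^2t_j$, a convex combination of the $t_j$. Apply concavity of the logarithm and sum over $i$. □

**Lemma 7.** *Let $\ell$ be the β-model loglikelihood of any graph. Let $U$ be a random vector with $\|U\|_\infty\le1$ that has the same distribution as $-U$. Then $E\,\ell(\beta+U)\ge\ell(\beta)-2\sum_in_i(\beta)\,E\,U_i^2$.*

*Proof.* Since $\cosh t-1\le t^2$ for $|t|\le2$, every $u$ with $\|u\|_\infty\le1$ satisfies
$$2\ell(\beta)-\ell(\beta+u)-\ell(\beta-u)=\sum_{i<j}\log\big[1+2v_{i,j}\{\cosh(u_i+u_j)-1\}\big]\le4\sum_in_i(\beta)u_i^2 .$$
Take expectations. □

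**Lemma 8.** *Let $\delta_i$ be the expected degrees under $\beta$, and put $x_i=e^{\beta_i}$ and $S=\sum_ix_i$. Suppose that $\Delta'\ge\max\{1,\max_i\delta_i\}$ and $T'=\sum_i\delta_i>10\Delta'^2$. Then $x_i\le1\le S/3$ and $\delta_i/\sqrt{3T'}\le x_i\le3\delta_i/\sqrt{T'}$ for all $i$.*

*Proof.* Suppose that $x_1>1$, and let $J=\{j:x_1x_j\ge1\}$, which contains 1. We have $p_{1,j}\ge1/2$ for $j\in J\setminus\{1\}$ and $p_{1,j}\ge x_j/2$ for $j\notin J$. Hence $|J|\le3\Delta'$ and $\sum_{j\notin J}x_j\le2\Delta'$. It follows that
$$T'\le2|J|\Delta'+\Big(\sum_{j\notin J}x_j\Big)^2\le10\Delta'^2,$$
a contradiction. So all $x_i\le1$, and $x_ix_j/2\le p_{i,j}\le x_ix_j$. Then $S^2\ge T'>9$, which gives $x_iS/3\le\delta_i\le x_iS$. Summing over $i$ gives $S^2/3\le T'\le S^2$, and the claim follows. □

*Proof of Theorem 1.* Let $\xi_c=H^{-1/2}\{s_c(Y'_c)-E\,s_c(Y'_c)\}$, let $\xi_c'$ be an independent copy, and put $\zeta_c=\xi_c-\xi_c'$, so that $R_c=\|\zeta_c\|^2$. With $P_0=H^{-1/2}PH^{-1/2}$,
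$$P_0+\frac12\sum_cE\,\zeta_c\zeta_c^\top=I. \tag{6}$$
Taking traces gives $\frac12\sum_cE\,R_c\le p$, so $Q\le pr$. Substitute $\theta=\tilde\theta+H^{-1/2}x$. Since the log posterior has zero gradient at $\tilde\theta$,
$$\frac m{\hat m}=(2\pi)^{-p/2}\int e^{-F(x)}dx,\qquad F(x)=\frac12x^\top P_0x+\sum_cg_c(x),\qquad g_c(x)=\log E\,e^{\langle\xi_c,x\rangle}.$$
The integral is finite because $F$ is convex with a unique minimizer.

*Lower bound.* We have $g_c(x)+g_c(-x)=\log E\,e^{\langle\zeta_c,x\rangle}\le E\,e^{\langle\zeta_c,x\rangle}-1$, so $2E\,g_c(Z)\le E\,e^{R_c/2}-1$. Jensen's inequality and (6) give
$$\log\frac m{\hat m}\ge\frac p2-E\,F(Z)\ge-\frac12\sum_cE\Big(e^{R_c/2}-1-\frac{R_c}2\Big)\ge-\frac18e^{r/2}Q .$$

*Upper bound.* We apply Jensen's inequality to the dual integral in (I), in the spirit of the entropic form of (I) (Fathi, 2018). Define the odd map
$$\Theta(z)=P_0z+\frac12\sum_cE\big\{\zeta_c\tanh\langle\zeta_c,z\rangle\big\}.$$
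Its Jacobian $P_0+\frac12\sum_cE\{\zeta_c\zeta_c^\top\,\mathrm{sech}^2\langle\zeta_c,z\rangle\}$ is positive definite, so $\Theta$ is injective. By (6), Lemma 6, and $\log\mathrm{sech}^2u\ge-u^2$,
$$E\log\det\nabla\Theta(Z)\ge-\frac12\sum_cE\big\{R_c\langle\zeta_c,Z\rangle^2\big\}=-Q. \tag{7}$$
We claim that, for all $z$,
$$F^*\{\Theta(z)\}+F^*\{\Theta(-z)\}\le\|z\|^2. \tag{8}$$

Fix $z$, and let $K_c=\tanh\langle\zeta_c,z\rangle$ and $\chi_c=E(K_c\mid\xi_c)$. Exchanging $\xi_c$ and $\xi_c'$ changes the sign of $K_c$. Hence $E\chi_c=0$, so $1+\chi_c$ is a probability density with respect to the law of $\xi_c$, and $E\{(1+\chi_c)\xi_c\}=\frac12E(\zeta_cK_c)$. Jensen's inequality under this density gives
$$g_c(x)\ge\big\langle x,\tfrac12E(\zeta_cK_c)\big\rangle-E\{(1+\chi_c)\log(1+\chi_c)\}.$$
Together with $\frac12x^\top P_0x\ge\langle x,P_0z\rangle-\frac12z^\top P_0z$, this shows that
$$F^*\{\Theta(z)\}\le\frac12z^\top P_0z+\sum_cE\{(1+\chi_c)\log(1+\chi_c)\}.$$
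Replacing $z$ by $-z$ changes the sign of $\chi_c$. So the left side of (8) is at most $z^\top P_0z+2\sum_cE\,\Phi(\chi_c)$, where
$$\Phi(t)=\tfrac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\},\qquad\Phi'(t)=\mathrm{artanh}\,t.$$

Let $\chi_c'$ be the same function of $\xi_c'$ as $\chi_c$ is of $\xi_c$. Then
$$2E\chi_c^2=E\{K_c(\chi_c-\chi_c')\}\le(E\,K_c^2)^{1/2}(2E\chi_c^2)^{1/2},$$
so $E\chi_c^2\le\frac12E\,K_c^2$. Because $\Phi(t)-t^2/2$ is convex, the conditional Jensen inequality now gives $E\,\Phi(\chi_c)\le E\{\Phi(K_c)-K_c^2/4\}$.

Next, $\Phi(\tanh u)-\frac14\tanh^2u\le u^2/4$. Indeed, both sides are even and vanish at 0. For $u\ge0$, the inequality between their derivatives reads $2u-\tanh u\le u\cosh^2u$, which follows from $\tanh u\ge u-u^3/3$ and $\cosh^2u\ge1+u^2$. Thus $E\,\Phi(\chi_c)\le\frac14E\langle\zeta_c,z\rangle^2$, and (8) follows from (6).

Substitute $w=\Theta(z)$ and use Jensen's inequality, $E\,\Theta(Z)=0$, (7), and (8):
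$$\int e^{\langle x_0,w\rangle-F^*(w)}dw\ge(2\pi)^{p/2}\exp\Big[\frac p2-E\,F^*\{\Theta(Z)\}+E\log\det\nabla\Theta(Z)\Big]\ge(2\pi)^{p/2}e^{-Q}.$$
By (I), $m/\hat m\le e^Q$.

*Binary components.* Here $\xi_c=(B_c-q_c)\,b_c$, where $B_c$ is Bernoulli$(q_c)$ and $b_c$ is a fixed vector, which we may assume is nonzero. Put $\rho_c=\|b_c\|^2$ and $\lambda_c=q_c(1-q_c)\rho_c$, so that $Q=\sum_c\lambda_c\rho_c$. By (6), inequality (II) applies to the unit vectors $b_c/\sqrt{\rho_c}$ with weights $\lambda_c$, together with the eigenvectors of $P_0$ weighted by their positive eigenvalues. The weights sum to $p$. For the eigenvectors use the function $e^{-t^2/2}$. For component $c$, dropping the subscript, use
$$f(t)=\Big\{\frac{e^{qu}}{1-q+qe^u}\Big\}^{1/\lambda},\qquad u=\sqrt\rho\,t.$$
The integrand in (II) is then $e^{-F}$. Write $\Gamma(a)=\sqrt{2\pi}\,a^{a-1/2}e^{-a+\eta(a)}$, where $0<\eta(a)<1/(12a)$. The substitution $w=qe^u/(1-q+qe^u)$ turns $\int f$ into a beta integral:
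$$\int f=\frac{\mathrm B\{q/\lambda,(1-q)/\lambda\}}{\sqrt\rho\;q^{q/\lambda}(1-q)^{(1-q)/\lambda}}=\sqrt{2\pi}\exp\Big\{\eta\Big(\frac q\lambda\Big)+\eta\Big(\frac{1-q}\lambda\Big)-\eta\Big(\frac1\lambda\Big)\Big\}\le\sqrt{2\pi}\,e^{\rho/12}.$$
Hence $m/\hat m\le e^{Q/12}$.

For sharpness, take $n$ edge variables with a common log odds and a flat prior, and suppose that $M$ edges are observed. Then $\log(m/\hat m)=\eta(M)+\eta(n-M)-\eta(n)$ and $Q=1/M+1/(n-M)$. The ratio tends to $1/12$ when $M\to\infty$ and $M/n\to0$. □

*Proof of Theorem 2.* Let $V=-\nabla^2\ell(\tilde\beta)=\mathrm{diag}(n_i)+W$, where $W$ has zero diagonal and off-diagonal entries $v_{i,j}$. Then $-2\log\hat m$ is the expression in braces in (2), with $\log\det(I+\sigma^2V)$ in place of the last sum.

For $t>0$, put $G(t)=(tI+V)^{-1}$ and $\Lambda=\mathrm{diag}(t+n_i)$. Then
$$G(t)=\Lambda^{-1}-\Lambda^{-1}W\Lambda^{-1}+\Lambda^{-1}WG(t)W\Lambda^{-1}.$$
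The middle term has zero diagonal. Since $0\preceq G(t)\preceq I/t$ and $\sum_jv_{i,j}^2\le n_i/4$,
$$0\le G(t)_{i,i}-\frac1{t+n_i}\le\frac1{4t(t+n_i)}. \tag{9}$$
Summing over $i$ and integrating over $t\ge\sigma^{-2}$ gives
$$0\le\sum_i\log(1+\sigma^2n_i)-\log\det(I+\sigma^2V)\le\sum_i\frac{\log(1+\sigma^2n_i)}{4n_i}.$$

Now let $G=G(\sigma^{-2})=H^{-1}$. By (9), $G_{i,i}\le(1+\sigma^2/4)/(\sigma^{-2}+n_i)$. Therefore
$$Q=\sum_{i<j}v_{i,j}(G_{i,i}+2G_{i,j}+G_{j,j})^2\le8\sum_in_iG_{i,i}^2\le C\sum_i\frac1{1+n_i}.$$
Since $r\le2\sigma^2$, Theorem 1 completes the proof. □

*Proof of Theorem 3.* Call block $k$ and its nodes *active* if $D_k>0$. Let $\ell_+$ be the loglikelihood of the subgraph on the active nodes, as a function of the active parameters. Then $\ell_+-\ell$ is the sum of $\log(1+e^{\beta_i+\beta_j})$ over pairs containing an inactive node. Hence $\ell\le\ell_+\le0$ and $\hat\ell=\sup\ell_+$.

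We first show that $\ell_+$ has a maximizer. For $t>0$, let $\theta^t$ maximize $\ell_+(\theta)-t\|\theta\|^2/2$. Then $t\|\theta^t\|^2\le-2\ell_+(0)$, so $\nabla\ell_+(\theta^t)=t\theta^t\to0$ as $t\to0$. This means that the expected degree of each node in an active block $k$ tends to $D_k/N_k\in(0,\Delta]$. For small $t$, Lemma 8 applies with $\Delta'=1.05\Delta$ and shows that $\theta^t$ stays bounded. Any limit point $\hat\theta$ maximizes $\ell_+$. At $\hat\theta$ we have $\delta_i=D_k/N_k$ and $T'=T$, so Lemma 8 gives
$$|\hat\theta_k-\mu-z_k|\le\log3. \tag{10}$$

Let $V=-\nabla^2\ell_+(\hat\theta)$. For a vector $u$ indexed by active blocks, write $u_{(i)}$ for its value on the block of node $i$. In the notation of Lemma 8, $v_{i,j}\ge x_ix_j/4$, $S-2x_i\ge S/3$, and $x_iS\ge\delta_i$. Thus
$$u^\top Vu\ge\frac14\sum_{i<j}x_ix_j(u_{(i)}+u_{(j)})^2=\frac14\sum_ix_i(S-2x_i)u_{(i)}^2+\frac14\Big(\sum_ix_iu_{(i)}\Big)^2\ge\frac1{12}\sum_kD_ku_k^2 .$$
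So Theorem 1 applies to $\ell_+$ with a flat prior and $r\le48$. Integrating out the inactive parameters and using $f\le A$, we obtain
$$m\le A^p\int e^{\ell_+}\le C^p\,e^{\hat\ell}\prod_k(D_k^+)^{-1/2}.$$
This is the left inequality in (3).

For the right inequality, set $\hat\theta_k=\mu+z_k$ on inactive blocks. Let $\theta_k=\hat\theta_k+U_k$, where the $U_k$ are independent and uniform on $[-(D_k^+)^{-1/2},(D_k^+)^{-1/2}]$. By Jensen's inequality,
$$\log m\ge E\,\ell(\theta)+\sum_kE\log f(\theta_k-\mu)-\frac12\sum_k\log D_k^+ .$$
Lemma 7 and $n_i\le\delta_i$ give $E\,\ell_+(\theta)\ge\hat\ell-p$. The sum of $e^{\beta_i}$ is at most $e\sqrt{3T}$ over the active nodes and at most $ep/\sqrt T\le e\sqrt T$ over the inactive nodes. Hence $\ell_+(\theta)-\ell(\theta)\le e^2(1+\sqrt3)\,p$. Finally, (10) gives $\log f(\theta_k-\mu)\ge-C(1+z_k^2)$. These three bounds prove the claim. □

*Proof of Theorem 4.* Let $S=\sum_ie^{\beta_i}$, $W=\sum_ie^{2\beta_i}$, and
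$$\Omega=\frac{S^2}2-\sum_{i<j}\log(1+e^{\beta_i+\beta_j}),\qquad m'=\int\exp\Big(\sum_kD_k\theta_k-\frac{S^2}2\Big)\pi(\theta)\,d\theta.$$
Then $0\le\Omega\le W/2+W^2/4$ and $m'/m=E\,e^{-\Omega}$, where $E$ denotes posterior expectation. Hence
$$0\le\log m-\log m'\le E\,\Omega. \tag{11}$$

Let $\Psi(s)$ be the expression in braces in (4). Let $E_s$ refer to independent $\theta_k$ with densities proportional to the integrands in (4). Since $-S^2/2=s^2/2-sS-(S-s)^2/2$,
$$m'=e^{\Psi(s)}E_s\,e^{-(S-s)^2/2}.$$
The derivative $\Psi'(s)=s-E_sS$ increases from a negative value to infinity, so the minimizer exists and satisfies $E_sS=s$. By (III), $\mathrm{var}_s(N_ke^{\theta_k})\le E_s(N_ke^{\theta_k})/s$, so $\mathrm{var}_sS\le1$ at the minimizer. Jensen's inequality gives $\Psi-1/2\le\log m'\le\Psi$. In view of (11), it remains to bound $E\,\Omega$ under the stated conditions.

Let $\bar\theta$ and $\bar\beta$ be the posterior means. Applying (III) to all exponential tilts of the posterior gives
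$$\mathrm{var}\langle a,\theta\rangle\le\sigma^2\|a\|^2,\qquad E\,e^{\langle a,\theta-\bar\theta\rangle}\le e^{\sigma^2\|a\|^2/2}\qquad(a\in\mathbb R^p). \tag{12}$$
Put $x_i=\min\{e^{\bar\beta_i},1\}$, $X=\sum_ix_i$, and $q_i=\sum_{j\ne i}E\,p_{i,j}$. Since $\log p_{i,j}$ is 1-Lipschitz in $\beta_i+\beta_j$, Jensen's inequality and (12) give
$$\tfrac12e^{-2\sigma}x_ix_j\le E\,p_{i,j}\le e^{2\sigma^2}e^{\bar\beta_i+\bar\beta_j}. \tag{13}$$
The gradient of the log posterior has posterior mean zero, so for node $i$ in block $k$,
$$D_k=N_kq_i+(\bar\theta_k-\mu)/\sigma^2. \tag{14}$$
In particular, $\bar\beta_i\ge\mu$ implies $q_i\le D_k/N_k\le\Delta$.

Because $e^{\mu_0}=\sqrt T/N\le\Delta/\sqrt T\le\sqrt\epsilon$, we have $\mu\le0$ if $\epsilon\le e^{-2A}$. At most $X$ nodes have $\bar\beta_i>0$, and each of them has $q_i\le\Delta$. Sum (14) over the blocks with $\bar\theta_k\le0$, using (13) and $\bar\theta_k-\mu\le e^{\bar\theta_k-\mu}$:
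$$T-X\Delta\le e^{2\sigma^2}X^2+X\Delta+\sigma^{-2}e^{-\mu}X.$$
Here $\Delta\le\sqrt T$ and $e^{-\mu}\le e^AN/\sqrt T\le e^A\sqrt T$. It follows that $X\ge\sqrt T/C$, with $C$ independent of $\epsilon$. Since $T\ge1/\epsilon$, we have $X\ge2$ for small $\epsilon$, and then (13) gives $q_i\ge e^{-2\sigma}x_iX/4$.

A node in block $k$ with $\bar\beta_i\ge\mu$ therefore has $x_i\le CD_k/(N_k\sqrt T)\le C\sqrt\epsilon$. For small $\epsilon$ this is less than 1, so $x_i=e^{\bar\beta_i}$. Every other node has $e^{\bar\beta_i}\le e^A\sqrt T/N$. With $\kappa=\sum_id_i^2/T\ge1$, the Cauchy–Schwarz inequality gives
$$\sum_ie^{2\bar\beta_i}\le\frac CT\Big(\sum_k\frac{D_k^2}{N_k}+\frac{T^2}N\Big)\le C\kappa .$$
By (12) and Minkowski's inequality, $E\,W^2\le C\kappa^2$. Hence $E\,\Omega\le C\kappa^2$. □

*Proof of Theorem 5.* Since $\sum_ym_\pi(y)=1$, each penalty is at least $2\log\sum_ye^{\hat\ell_L(y)}$, where the sum extends over the graphs under consideration.

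*Lower bound on $\mathrm{pen}(L)$.* By monotonicity we may assume $L\le N$. Write $\varsigma=\mathrm{logit}^{-1}$, $h=2L/N$, and $\lambda=\sqrt{L/N}\le1$. For a permutation $\tau$ of $\{1,\dots,N\}$, let $\mathrm{pr}_\tau$ be the β-model with $\beta_i=h\{\tau(i)-(N+1)/2\}\in[-L,L]$. Put $\delta_a=\sum_{b=1}^N\varsigma\{h(a+b-N-1)\}$. For $1\le a<N$,
$$\delta_{a+1}-\delta_a=\varsigma(ha)-\varsigma\{h(a-N)\}\ge\varsigma(1)-\varsigma(0)>1/5,$$
because the interval $[h(a-N),ha]$ contains 0 and has length $2L\ge2$. Moreover, $|E_\tau d_i-\delta_{\tau(i)}|\le1$ and
$$\mathrm{var}_\tau\,d_i\le\sum_{t\in\mathbb Z}\varsigma'(ht)\le\frac14+\frac1h\le\lambda^{-2}.$$

Let $\hat a_i(y)$ minimize $|d_i-\delta_a|$ over $1\le a\le N$. Then $|\hat a_i-\tau(i)|\le10\,|d_i-\delta_{\tau(i)}|$, so $E_\tau|\hat a_i-\tau(i)|\le20/\lambda$. Apply Jensen's inequality and sum over $\tau$:
$$N!\,e^{-20N}\le\sum_\tau\sum_y\mathrm{pr}_\tau(Y=y)\,e^{-\lambda\sum_i|\hat a_i(y)-\tau(i)|}\le\Big(\sum_{t\in\mathbb Z}e^{-\lambda|t|}\Big)^N\sum_ye^{\hat\ell_L(y)}.$$
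The sum over $t$ is at most $3/\lambda$, and $N!\ge(N/e)^N$. Hence $2\log\sum_ye^{\hat\ell_L(y)}\ge N\log(NL)-CN$.

*Upper bound on $\mathrm{pen}(L)$.* The likelihood depends on the graph only through its degree sequence, and there are at most $N^N$ degree sequences. Choose a near-maximizer of the likelihood for each sequence, and let the prior be uniform on these points. This gives $\mathrm{pen}(L)\le2N\log N$, which settles the case $L\ge N$.

Suppose that $L<N$, and let $J=\lceil L\rceil\le N$. For $\nu\in\{-J,\dots,J\}^N$ and $|a|\le J$, define $w_a(\nu)=1+\sum_je^{-|a+\nu_j|}$. Consider the prior
$$\pi(\beta)=\frac1M\sum_\nu2^{-N}\prod_iw_{\nu_i}(\nu)^{1/2}\;\mathbf 1\{\|\beta-\nu\|_\infty\le3/2\},\qquad M=\Big(\frac32\Big)^N\sum_\nu\prod_iw_{\nu_i}(\nu)^{1/2}.$$
Given $\beta$ with $\|\beta\|_\infty\le L$, let $\nu$ be a nearest integer vector. Since $v_{i,j}\le e^{-|\beta_i+\beta_j|}$, we have $n_i(\beta)\le e\,w_{\nu_i}(\nu)$. Let the $U_i$ be independent and uniform on $[-w_{\nu_i}(\nu)^{-1/2},w_{\nu_i}(\nu)^{-1/2}]$. The density of $\beta+U$ is at most $M\pi$. Jensen's inequality and Lemma 7 therefore give $\log m_\pi\ge\ell(\beta)-2N-\log M$ for every graph.

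To bound $M$, group the vectors $\nu$ by how often each value occurs. There are $\binom{N+2J}N\le8^N$ groups. Within a group the numbers $w_a$ are fixed, and $\sum_aw_a\le2J+1+3N\le6N$. So the sum of $\prod_iw_{\nu_i}$ over a group is at most $(\sum_aw_a)^N\le(6N)^N$. By the Cauchy–Schwarz inequality,
$$M^2\le(9/4)^N(2J+1)^N(48N)^N\le(CNL)^N.$$
Hence $\mathrm{pen}(L)\le N\log(NL)+CN$.

*Bounds on $\mathrm{pen}_d$.* Graphs with at most $dN$ edges have at most $\binom{2dN+N}N\le(3ed)^N$ degree sequences. A uniform prior on near-maximizers gives the upper bound.

For the lower bound, let nodes $1,\dots,d$ form a clique, and rank them in any order. Give each remaining node $j$ a number $a_j\in\{1,\dots,d\}$, such that $a_{d+1},\dots,a_{2d}$ are distinct, and connect $j$ to the clique nodes of rank at most $a_j$. The resulting graph determines both the ranking and the $a_j$. This produces $(d!)^2d^{N-2d}\ge(d/e)^N$ distinct graphs, each with at most $dN$ edges.

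Give the clique node of rank $a$ the propensity $t(d+1-a)$, and give node $j>d$ the propensity $t(a_j-d-1/2)$. As $t\to\infty$, the probability of the corresponding graph tends to one, so each of these graphs has $\hat\ell_\infty=0$. Hence $\mathrm{pen}_d\ge2N\log d-2N$. □
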